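# When the Student-$t$ Quasi-Likelihood Recovers Skewed Independent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a misspecified Student-$t$ likelihood identifies the loadings of independent scalar sources. Locations, scales, and degrees of freedom are estimated, the last subject to a floor $\nu_0$. The sources are atomless and have a logarithmic moment. All but at most one are fitted better by an admissible Student law than by a Gaussian, as happens under positive or infinite excess kurtosis.

For every $\nu_0\ge1$, the true loading directions are a strict local optimum. Our main result is that there is an absolute constant $\nu_*$ such that, for $\nu_0\ge\nu_*$, they are the unique global optimum in every dimension whenever each source is unimodal or symmetric. The global quasi-maximum likelihood estimator is then consistent. This covers skew-$t$ sources with arbitrary skewness and tail indices. The proof rests on an entropy power inequality for the Student family, and it does not give a numerical value for $\nu_*$. Counterexamples show that global identification can fail for $\nu_0\le3/2$, for skewed sources without a shape condition, and for multivariate skew-$t$ subvectors.

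## 1 Introduction

Economic and financial shocks are often both heavy tailed and skewed. Their loadings are nevertheless often estimated from a likelihood built on independent, symmetric Student-$t$ sources. Examples are non-Gaussian structural autoregressions (Lanne, Meitz, and Saikkonen, 2017; Gouriéroux, Monfort, and Renne, 2017) and the convolution-$t$ (CT) model of Hansen and Tong (2024). The common representation is
$$
Y=\mu+\Xi Z,\qquad Z=(Z_1,\ldots,Z_n)', \tag{1}
$$
with independent sources and a nonsingular loading matrix $\Xi$.

Chen, Hansen, and Tong (2026) introduce the convolution skew-$t$ (CST) family and examine what happens when CT is fitted to CST data. They show that the loading distortion is of second order as asymmetry vanishes, and they note that this does not establish exact recovery under fixed asymmetry. We study that question for general source distributions.

The first-order conditions are well understood. When locations and scales are estimated, the true loading directions are a stationary point of a misspecified product likelihood (Pham and Garat, 1997; Fiorentini and Sentana, 2023). Whether this point is a local optimum depends on a stability condition involving the unknown source laws (Amari, Chen, and Cichocki, 1997). Stability can be secured by estimating the score through linear projection (Pham and Garat, 1997; Cardoso, 2000).

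Less is known about the global optimum, and likelihood-type procedures often rely on an identification assumption or a consistent starting value (Gouriéroux et al., 2017; Hallin and Mehta, 2015; Risk, Matteson, and Ruppert, 2019). The closest global results known to us concern symmetric, strongly super-Gaussian sources (Benveniste, Goursat, and Ruget, 1980; Palmer, Kreutz-Delgado, and Makeig, 2010). Other results concern different criteria, such as kurtosis (Delfosse and Loubaton, 1995; Auddy and Yuan, 2023) and the nonparametric log-concave likelihood (Samworth and Yuan, 2012).

Asymmetry creates a specific obstacle. The difference of two identically distributed skewed sources is symmetric, so a symmetric likelihood can reduce its misfit by mixing them. This gain must be weighed against the cost of treating dependent mixtures as independent.

We obtain three results. First, estimating the degrees of freedom makes the stability condition automatic for any floor $\nu_0\ge1$. The sources must be atomless and have a logarithmic moment, and at most one may be fitted best by a Gaussian. No symmetry, unimodality, or finite variance is needed.

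Second, we prove an entropy power inequality for the Student family when the floor exceeds a constant. It gives global identification and consistency for these sources under a weak shape condition, which every unimodal or symmetric law satisfies. The constant is uniform over all such laws and all dimensions. In particular, CT then recovers the loading directions of every CST distribution with scalar subvectors exactly.

Third, we show that the floor, the shape condition, and the restriction to scalar sources cannot be dropped. We do not compute the constant, and we do not settle global identification at the customary floor $\nu_0=2$. At that floor, our results give a consistent local optimum and, under the shape condition, a way to select it.

Section 2 defines the quasi-likelihood. Sections 3 and 4 treat local and global identification, Section 5 specializes to CST, Section 6 gives the counterexamples, and Section 7 concludes. The longer proofs are in the appendices.

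## 2 The Student quasi-likelihood

Profiling out the marginal parameters reduces the population likelihood to a functional of one-dimensional distributions.

### 2.1 Student entropy power

Fix a floor $\nu_0\in[1,\infty)$. For $\theta=(\xi,\sigma,\nu)$ with $\nu\in[\nu_0,\infty]$, let $\rho_\theta$ be the negative log density of the Student law with location $\xi$, scale $\sigma$, and $\nu$ degrees of freedom. The value $\nu=\infty$ is the Gaussian, and we use the topology of $(\xi,\sigma,1/\nu)$.

Call a real random variable $X$ *regular* if it is atomless and $\mathbb E\log(1+|X|)<\infty$. Define its Student entropy and Student entropy power by
$$
H(X)=\inf_\theta\mathbb E\rho_\theta(X),\qquad N(X)=\frac{e^{2H(X)}}{2\pi e}. \tag{2}
$$
A minimizing $\theta$ is an *optimal fit*. We have $N(cX+d)=c^2N(X)$, and the Gaussian fit gives $N(X)\le\operatorname{var}(X)$.

Call $X$ *detectable* if $N(X)<\operatorname{var}(X)$. Call it *leptokurtic* if its variance is infinite or its kurtosis lies in $(3,\infty]$.

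**Lemma 1 (Existence and detectability).** *A regular variable has an optimal fit, and $0<N(X)<\infty$. A regular leptokurtic variable is detectable for every floor $\nu_0$.*

### 2.2 The population criterion

**Assumption 1 (Independent sources).** In (1), $\Xi$ is nonsingular and $Z_1,\ldots,Z_n$ are independent and regular.

For a nonsingular matrix $W$ with rows $w_r'$, the working negative log likelihood is
$$
\sum_{r=1}^n\rho_{\theta_r}(w_r'y)-\log|\det W|. \tag{3}
$$
Put $A=W\Xi$, with rows $a_r'$. Taking expectations and minimizing over the $\theta_r$ gives, up to an additive constant,
$$
\mathcal Q(A)=\sum_{r=1}^nH(a_r'Z)-\log|\det A|. \tag{4}
$$
This criterion is unchanged when rows are rescaled or permuted, so we may take the rows of $A$ to have unit length. Call $A$ *separating* if every row and column has exactly one nonzero entry. This means that $W^{-1}$ equals $\Xi$ up to the order and scale of its columns.

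Let $\widehat W_T$ minimize the sample average of (3), jointly with all $\theta_r$, for $T$ iid observations. Let $\widehat A_T$ be $\widehat W_T\Xi$ with its rows normalized. No compactness restriction is imposed.

**Proposition 1 (Sample and population optima).** *Under Assumption 1, the estimator exists with probability tending to one, and the distance from $\widehat A_T$ to the compact set of minimizers of $\mathcal Q$ tends to zero in probability. The same holds if $A$ is restricted to a closed neighborhood of $I_n$ in both problems.*

## 3 Local identification

Local stability depends on the product of a source's variance and the expected curvature of its fitted log density. Under correct specification this product is at least one by the Cramér–Rao inequality. For the Student family, the conclusion survives misspecification.

**Proposition 2 (Information inequality).** *Let $\nu_0\ge1$, let $X$ be regular, and let $\theta$ be an optimal fit. Then $J=\mathbb E\rho_\theta''(X)>0$ and $J\operatorname{var}(X)\ge1$. The inequality is strict if the fitted $\nu$ is finite.*

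The proof uses the optimality condition for $\nu$. It does not apply when the degrees of freedom are fixed in advance.

**Theorem 1 (Local identification).** *Let $\nu_0\ge1$. Suppose Assumption 1 holds and at most one source is not detectable. Then every separating matrix is a strict local minimizer of $\mathcal Q$ among matrices with unit rows. Consequently, the sample quasi-likelihood has a sequence of local maximizers that is consistent for the loading directions.*

The proofs are given in Appendix B.

## 4 Global identification

The Shannon entropy power is superadditive over independent summands (Stam, 1959). This does not imply the same property for $N$, because $H$ is the Shannon entropy plus a Kullback–Leibler misfit, and mixing can reduce the misfit. We prove superadditivity under a restriction on skewness.

### 4.1 A shape condition

**Definition 1.** Let $\omega>0$. A regular variable $X$ satisfies $\mathrm S(\omega)$ if it has a median $m$ with the following property. Whenever $\Pr(|X-m|\le\tau)\ge1/2$, the skewness $\gamma$ and kurtosis $\kappa$ of $X$ conditional on that event satisfy
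$$
\kappa\ge3+\omega\qquad\text{or}\qquad14\gamma^2\le12\kappa-9-\omega. \tag{5}
$$

The condition is affine invariant and requires no moments. Pearson's inequality states that $\gamma^2\le\kappa-1$, with equality only for two-point laws. With $\omega$ set to zero, (5) can fail only if $\gamma^2>3/2$ and $\kappa-1-\gamma^2<1/14$. The condition thus excludes laws whose central part is strongly skewed and nearly attains Pearson's bound.

Every regular symmetric law satisfies $\mathrm S(1)$, because $\gamma=0$ and $\kappa\ge1$. So does every regular unimodal law. Its restrictions to intervals are unimodal and therefore satisfy $\gamma^2\le\kappa-189/125$ (Klaassen, Mokveld, and van Es, 2000). For $\kappa<4$ this gives $12\kappa-9-14\gamma^2>4$.

### 4.2 An entropy power inequality

**Theorem 2 (Student entropy power inequality).** *For every $\omega>0$ there is a finite constant $\nu_*(\omega)$ such that the following holds for all $\nu_0\ge\nu_*(\omega)$. If $X_1,\ldots,X_k$, $k\ge2$, are independent and satisfy $\mathrm S(\omega)$, then*
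$$
N(X_1+\cdots+X_k)\ge N(X_1)+\cdots+N(X_k). \tag{6}
$$
*The inequality is strict if at least one summand is detectable.*

The floor is chosen before the source laws, so the theorem does not follow by approximating the likelihood with a kurtosis criterion. For any floor, rare large observations can matter as much as the kurtosis of the bulk. In the critical configurations the leading terms cancel once the degrees of freedom are optimized. The next term decides the inequality, and it produces the coefficients in (5). Appendix C controls this term uniformly over all source laws.

### 4.3 Identification theorem

**Theorem 3 (Global identification and consistency).** *Suppose Assumption 1 holds, every source satisfies $\mathrm S(\omega)$, at most one source is not detectable, and $\nu_0\ge\nu_*(\omega)$. Then the global minimizers of $\mathcal Q$ are exactly the separating matrices. The estimator $\widehat W_T^{-1}$ is consistent for $\Xi$ up to the order and scale of its columns. If each source is unimodal or symmetric, the absolute constant $\nu_*=\nu_*(1)$ suffices.*

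*Proof.* We use the standard passage from a superadditive scale functional to a separation criterion (Huber, 1985; Pham, 2000). Rescale the sources so that $N(Z_i)=1$. Theorem 2 and Hadamard's inequality give
$$
\mathcal Q(A)-\mathcal Q(I_n)=\sum_r\tfrac12\log N(a_r'Z)-\log|\det A|\ge\sum_r\log\|a_r\|-\log|\det A|\ge0.
$$
A row with two nonzero entries involves a detectable source and makes the first inequality strict. Proposition 1 gives consistency. $\square$

*Remark 1 (Selecting a local optimum).* Under the conditions of Theorem 3, its estimator can serve as a pilot for any lower floor $\nu_0\ge1$. Detectability is preserved when the floor is lowered, so Theorem 1 supplies a consistent sequence of local maximizers. Any local maximizer whose distance from the pilot's loading directions is within $1/T$ of the smallest such distance is therefore consistent.

*Remark 2 (Estimated conditional means).* Population identification extends to $Y=\Pi_0X+\mu+\Xi Z$ with $\Pi$ estimated jointly. Suppose $X$ is independent of $Z$ and every nonzero linear combination of $X$ is atomless. Given $X$, an incorrect $\Pi$ only shifts the locations. A minimizer must therefore have $A$ separating, and almost every shift $w_r'(\Pi_0-\Pi)X$ must give an optimal location. The map $\xi\mapsto\mathbb E\rho_{(\xi,\sigma,\nu)}(Z_i)$ is real analytic and nonconstant, so its minimizers are countable. This forces $\Pi=\Pi_0$.

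## 5 False symmetry under fixed asymmetry

A scalar skew-$t$ variable in the sense of Azzalini and Capitanio (2003) is an affine transform of $SU$, where
$$
U=\delta|G_0|+\sqrt{1-\delta^2}\,G_1,\qquad S^2=\nu/\chi^2_\nu. \tag{7}
$$
Here $G_0$ and $G_1$ are standard normal, and $G_0,G_1,S$ are independent. A CST distribution with scalar subvectors is model (1) with such sources, and (3) is the corresponding CT likelihood.

**Corollary 1 (Exact recovery for scalar CST).** *Let the sources be independent skew-$t$ variables with any tail indices in $(0,\infty)$ and any $\delta_i\in(-1,1)$. The true loading directions are a strict local optimum of the population CT likelihood for every $\nu_0\ge1$. For $\nu_0\ge\nu_*$ they are its unique global optimum, and the global CT estimator is consistent for them.*

Appendix D verifies that these sources are unimodal and leptokurtic. For $\nu_0\ge\nu_*$, false symmetry can thus distort only the locations, tail indices, and column scales.

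## 6 Limits of global identification

The following theorem removes one hypothesis at a time. In part (iii), the CT working model has one scalar and one bivariate Student subvector, each with at least $\nu_0$ degrees of freedom.

**Theorem 4 (Failure of global identification).**

1. *(i) Let $1\le\nu_0\le3/2$. There are two iid bounded, symmetric, leptokurtic sources with a density for which the $45^\circ$ rotation has smaller $\mathcal Q$ than every separating matrix.*
2. *(ii) Let $27/14<\gamma^2<2$. For every sufficiently large $\nu_0$, the same conclusion holds for two iid bounded leptokurtic sources with a density whose skewness and kurtosis are arbitrarily close to $\gamma$ and $3$.*
3. *(iii) For every $\nu_0\ge1$ there is a CST distribution with subvector dimensions $(1,2)$ and finite tail indices for which some CT fit is strictly better than all CT fits with the true latent subspaces.*

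In (i) and (ii), the truth is a strict local optimum by Theorem 1, but the global estimator is inconsistent by Proposition 1. Part (i) shows that $\nu_*>3/2$. In part (ii), $27/14$ is the value of $\gamma^2$ on the boundary $14\gamma^2=12\kappa-9$ at $\kappa=3$, so counterexamples occur arbitrarily close to the boundary in (5). The proof is in Appendix E.

## 7 Conclusion

With estimated degrees of freedom, the Student likelihood locally identifies regular leptokurtic scalar sources for every floor of at least one. Above an absolute floor, it identifies them globally if each is unimodal or symmetric. This includes all skew-$t$ sources. For multivariate subvectors, omitted skewness can change the latent subspaces themselves.

The smallest valid floor remains unknown. In particular, it is open whether $\nu_0=2$ suffices for all unimodal sources.

## Appendix A. Proofs for the quasi-likelihood

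### A.1 Notation and the normalizing constant

Define
$$
\ell(x)=\log(1+x^2),\quad B(x)=\frac{x^2}{1+x^2},\quad g(x)=\frac{x}{1+x^2},\quad r(x)=\ell(x)-B(x).
$$
Then $g^2=B-B^2$ and $r\ge B^2/2$. Write $h_G=\frac12\log(2\pi e)$. For finite $\nu$, put $p=\nu+1$ and $s=\sigma\sqrt\nu$, so that
$$
\rho_\theta(x)=\log s+c_p+\frac p2\,\ell\Big(\frac{x-\xi}s\Big),\qquad c_p=\log\int(1+x^2)^{-p/2}dx.
$$
Let $\lambda(p)=-2\,dc_p/dp=\psi(p/2)-\psi\{(p-1)/2\}$. The integral representation of the digamma function gives
$$
\lambda(p)=\int_0^\infty e^{-pt}\frac{2e^t}{1+e^{-t}}\,dt=\int_0^\infty e^{-pt}\{2e^t-1-\tanh(t/2)\}\,dt. \tag{8}
$$
Thus $\lambda$ decreases from $\infty$ to $0$ on $(1,\infty)$, and $\lambda(p)\ge1/p$. By Stirling's formula,
$$
2c_p-\log(2\pi/p)=\int_p^\infty\{\lambda(u)-1/u\}\,du. \tag{9}
$$
With $b=1/p$, the bound $\tanh(t/2)\le t/2$ yields
$$
\lambda(p)\ge\frac{2b}{1-b}-b-\frac{b^2}2,\qquad 2c_p\ge\log(2\pi b)-2\log(1-b)-\frac b2. \tag{10}
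$$
At an optimal fit with finite $\nu$, the variable $x=(X-\xi)/s$ satisfies
$$
\mathbb Eg(x)=0,\qquad\mathbb EB(x)=1/p,\qquad\mathbb E\ell(x)\ge\lambda(p). \tag{11}
$$
These are the first-order conditions for $\xi$, for $s$, and for an increase in $p$.

### A.2 Compactness

The standard Student density is less than one at zero, and $p\log(1+z/p)$ increases with $p$. Hence, for finite $p'\le\nu+1$,
$$
\rho_\theta(x)\ge\log\sigma+\frac{p'}2\log\Big\{1+\frac{(x-\xi)^2}{p'\sigma^2}\Big\}. \tag{12}
$$
Let $\mathcal P(t,R)$ be the set of laws with $\sup_\xi\Pr(|X-\xi|\le t)\le1/4$ and $\Pr(|X|>R)\le1/4$.

**Lemma 2.** *Uniformly over $\mathcal P(t,R)$, $\mathbb E\rho_\theta(X)$ is bounded below and tends to infinity as $\theta$ leaves compact sets. If $X_j\Rightarrow X$ and $X$ is atomless, the laws of $X_j$ eventually lie in one such class. If also $\theta_j\to\theta$, then $\liminf\mathbb E\rho_{\theta_j}(X_j)\ge\mathbb E\rho_\theta(X)$.*

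*Proof.* With $d=\max(t,|\xi|-R)$, inequality (12) at $p'=2$ gives $\mathbb E\rho_\theta(X)\ge\log\sigma+\frac34\log\{1+d^2/(2\sigma^2)\}$. This proves the first assertion. The second follows from uniform convergence of the distribution functions. The third follows from joint continuity of $\rho$, the bound $\rho_\theta\ge\log\sigma$, and Fatou's lemma. $\square$

### A.3 Proof of Lemma 1

Fits with finite $\nu$ have finite cost, and Lemma 2 gives a minimizer. Hence $0<N(X)<\infty$, and infinite variance implies detectability.

If the variance is finite, standardize $X$ and take $\theta=(0,1,\nu)$. Stirling's formula gives
$$
\nu\{h_G-\mathbb E\rho_\theta(X)\}=\frac\nu2\mathbb E\{X^2-\nu\log(1+X^2/\nu)\}-\frac\nu2\mathbb E\log(1+X^2/\nu)-\frac14+o(1).
$$
The first integrand is nonnegative. By Fatou's lemma, the lower limit as $\nu\to\infty$ is at least $(\mathbb EX^4-3)/4>0$. $\square$

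### A.4 Proof of Proposition 1

The laws of $a'Z$, $\|a\|=1$, are atomless and form a weakly compact set. They therefore satisfy the bounds defining some $\mathcal P(t,R)$ with $1/5$ in place of $1/4$. By the Glivenko–Cantelli theorem for slabs, all their empirical versions belong to $\mathcal P(t,R)$ with probability tending to one.

For unit rows, $-\log|\det A|\ge0$. The sample criterion at a fixed parameter with finite degrees of freedom converges to a finite limit. By Lemma 2, the sample minimizers thus exist and lie in a fixed compact set of nonsingular $A$ and fits $\theta_r$, with probability tending to one. The population minimizers lie in such a set as well.

On this set the loss is continuous and bounded below. Wald's consistency theorem (van der Vaart, 1998, Theorem 5.14) states that sample minimizers of such a loss approach the set of population minimizers in probability. The argument is unchanged on a closed neighborhood of $I_n$. $\square$

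## Appendix B. Proofs for local identification

### B.1 Proof of Proposition 2

For a Gaussian optimal fit, $J=1/\operatorname{var}(X)$. Otherwise, normalize to $\xi=0$ and $s=1$. Put
$$
\eta=\frac1\nu,\quad b=\frac1p=\frac\eta{1+\eta},\quad z=\frac{1-B(X)}{1-b},\quad v=\operatorname{var}(z),\quad V=\operatorname{var}(X).
$$
By (11), $\mathbb Ez=1$, and $v>0$ because $X$ is atomless. Since $\rho_\theta''=p(1-B)(1-2B)$,
$$
J=p(1-b)^2(1-\eta+2v)>0.
$$
We may therefore assume $V<\infty$.

**Case 1: $0<\eta\le2/5$.** By (10) and (11),
$$
V\ge N(X)\ge\frac{\exp\{p\lambda(p)+2c_p\}}{2\pi e}\ge\frac{b\,e^{2\eta-b}}{(1-b)^2}.
$$
Hence $\log(JV)\ge f(\eta)$, where
$$
f(\eta)=2\eta-\frac\eta{1+\eta}+\log(1-\eta),\qquad f'(\eta)=\frac{\eta(1-3\eta-2\eta^2)}{(1+\eta)^2(1-\eta)}.
$$
The function $f$ starts at zero, increases, and then decreases. Since $f(2/5)=18/35-\log(5/3)>0$, it is positive on $(0,2/5]$.

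**Case 2: $2/5\le\eta\le1$.** We have $\eta-b=\eta b$, $\eta-\log(1+\eta)\ge\eta b/2$, and $b^2/2\le5\eta b/14$. Together with (10) and (11), these give
$$
\mathbb E(z-1-\log z)=\mathbb E\ell(X)-\log(1+\eta)\ge2\eta-b-\frac{b^2}2-\log(1+\eta)\ge\frac87\eta b.
$$
For every $z>0$,
$$
z-1-\log z\le(z-1)^2/\sqrt{3z}.
$$
Indeed, the right side minus the left vanishes at one and has derivative $(z-1)(\sqrt{3z}-1)^2/(2\sqrt3\,z^{3/2})$. Put $M=\mathbb E\{(z-1)^2/z\}$. Cauchy–Schwarz and $b\ge2/7$ give
$$
vM\ge3(8\eta b/7)^2>\eta^2b. \tag{13}
$$
Because $\mathbb E(1/z)=1+M$, we have $\mathbb EX^2=(b+M)/(1-b)$. By (11), $\mathbb E(zX)=0$, so $(\mathbb EX)^2=\operatorname{cov}(z,X)^2\le vV$. Thus $(1+v)V\ge\mathbb EX^2$, and
$$
\begin{aligned}
(1+v)(JV-1)&\ge\nu(b+M)(1-\eta+2v)-1-v\\
&=(1-\eta)\Big(\nu M+\frac v{1+\eta}\Big)+2\nu vM-2b.
\end{aligned}
$$
By (13) and the arithmetic–geometric mean inequality, $\nu M+v/(1+\eta)\ge2b$ and $2\nu vM>2\eta b$. The last display is therefore positive. $\square$

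### B.2 Proof of Theorem 1

By invariance, it suffices to consider matrices near $I_n$ with unit diagonal. Suppose $A_j\to I_n$, $A_j\ne I_n$, and $\mathcal Q(A_j)\le\mathcal Q(I_n)$. We suppress $j$ in the entries $a_{ri}$.

Fix a row $r$, put $R_j=\sum_{i\ne r}a_{ri}Z_i$, and let $\theta_j$ be an optimal fit of $Z_r+R_j$. The infimum in (2) is unchanged if $\nu$ is required to be finite, so dominated convergence gives $\limsup H(Z_r+R_j)\le H(Z_r)$. By Lemma 2, a subsequence of $\theta_j$ converges to an optimal fit $\theta$ of $Z_r$. Take a common subsequence for all rows, and put $J_r=\mathbb E\rho_\theta''(Z_r)$.

At most one of these limiting fits is Gaussian. By Proposition 2, we can choose $0<J_r'<J_r$ and $0<V_r'<\operatorname{var}(Z_r)$ such that $J_r'V_r'J_i'V_i'>1$ for all $r\ne i$.

Let $F_j(y)=\mathbb E\rho_{\theta_j}(Z_r+y)$, which is at least $H(Z_r)$ for every $y$. Dominated convergence gives $F_j'(0)\to0$. If $\theta$ is Gaussian, this uses the finite variance of $Z_r$. Since $\rho''$ is jointly continuous and bounded for fits in a compact set, $F_j''\ge J_r'$ on a fixed interval $[-y_0,y_0]$ for large $j$. Thus $F_j$ has a critical point $y_j\to0$, and
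$$
F_j(y)\ge H(Z_r)+\tfrac12J_r'(y-y_j)^2\mathbf 1\{|y|\le y_0\}.
$$

Choose a constant $R$ so large that the event $E=\{\max_i|Z_i|\le R\}$ satisfies $\Pr(E)\operatorname{var}(Z_i\mid E)\ge V_i'$ for every $i$. The sources remain independent given $E$, and eventually $|R_j|\le y_0$ on $E$. Hence
$$
H(Z_r+R_j)=\mathbb EF_j(R_j)\ge H(Z_r)+\tfrac12J_r'\sum_{i\ne r}V_i'a_{ri}^2.
$$
Expanding the determinant gives
$$
\mathcal Q(A_j)-\mathcal Q(I_n)\ge\tfrac12\sum_{r<i}\big(J_r'V_i'a_{ri}^2+2a_{ri}a_{ir}+J_i'V_r'a_{ir}^2\big)+O(\|A_j-I_n\|^3).
$$
Each quadratic form is positive definite, which is a contradiction. The sample assertion follows from Proposition 1 on a small closed neighborhood of $I_n$. $\square$

## Appendix C. Proof of Theorem 2

We first prove a statement about two variables.

**Lemma 3.** *For each $\omega>0$ and all sufficiently large $\nu_0$, the following holds. Let $X_1,X_2$ be independent and regular, and suppose $X_1+X_2$ has an optimal fit with finite $\nu$. Suppose also that either (a) both satisfy $\mathrm S(\omega)$, or (b) $N(X_1)\ge2N(X_2)$. Then $N(X_1+X_2)>N(X_1)+N(X_2)$.*

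Suppose the lemma is false. Then there is a sequence of floors, with $p_0=\nu_0+1\to\infty$, and pairs satisfying the hypotheses for which
$$
N(X_1+X_2)\le N(X_1)+N(X_2). \tag{14}
$$
We suppress the sequence index and pass to subsequences freely. Put $\varepsilon=1/p_0$, and let $C$ denote absolute constants. Steps 1–7 derive a contradiction, and Step 8 deduces the theorem.

### Step 1: profiling the degrees of freedom

Define
$$
\Phi(L)=\inf_{p>1}\frac{e^{pL+2c_p}}{2\pi e},\qquad\Phi_0(L)=\inf_{p\ge p_0}\frac{e^{pL+2c_p}}{2\pi e}.
$$
For every $\xi$ and $s$,
$$
N(X)\le s^2\Phi_0\big[\mathbb E\ell\{(X-\xi)/s\}\big], \tag{15}
$$
with equality at an optimal fit with finite $\nu$.

The logarithmic derivatives are $(\log\Phi)'=\lambda^{-1}(L)\ge1/L$ and $(\log\Phi_0)'=\max\{p_0,\lambda^{-1}(L)\}$. Consequently, $\Phi_0/\Phi$ and $\Phi_0(L)/L$ are nondecreasing, and $(\log\Phi_0)'\ge p_0$.

By (8) and (9), $\lambda$ and $2c_p-\log(2\pi b)$ are smooth functions of $b=1/p$ up to $b=0$. Their expansions are $b+\frac32b^2+2b^3+O(b^4)$ and $\frac32b+b^2+O(b^3)$. Thus $\Phi(\lambda)=b\exp\{3b+3b^2+O(b^3)\}$. Inverting $\lambda$ shows that $\Phi$ is smooth up to zero, with
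$$
\Phi(L)=L+\tfrac32L^2+L^3+O(L^4). \tag{16}
$$

### Step 2: centering the summands

Normalize the optimal fit of the sum to $\xi=0$ and $s=1$. By (11), $\mathbb EB(X_1+X_2)\le\varepsilon$. We may still transfer a constant from one summand to the other. By Fubini's theorem, one such transfer gives $\mathbb EB(X_1)\le\varepsilon$.

Since $|g(x-y)+g(y)|\le\min(|x|,1)\le\sqrt{2B(x)}$, the function $y\mapsto\mathbb Eg(X_1-y)$ changes sign on $[-2\sqrt\varepsilon,2\sqrt\varepsilon]$. Transfer one of its zeros as well. Subadditivity of $\sqrt B$ and Minkowski's inequality now give
$$
\mathbb Eg(X_1)=0,\qquad\mathbb EB(X_i)\le16\varepsilon,\quad i=1,2.
$$
With all functions evaluated at $X_i$, write
$$
L_i=\mathbb E\ell,\quad b_i=\mathbb EB,\quad r_i=L_i-b_i,\quad q_i=\mathbb EB^2,\quad e_i=\mathbb Eg,\quad k_i=\mathbb E(gB).
$$
Then $e_1=0$, $q_i\le2r_i$, and $|k_i|\le\sqrt{b_iq_i}\le L_i$. Put $L=\mathbb E\ell(X_1+X_2)$, so that $N(X_1+X_2)=\Phi_0(L)$.

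### Step 3: the interaction between the summands

Direct calculation gives
$$
I(x,y):=\ell(x)+\ell(y)-\ell(x+y)=-\log(1+u),\qquad u=2g(x)g(y)-B(x)B(y).
$$
We claim that
$$
I(x,y)\le-2g(x)g(y)+CB(x)\ell(y), \tag{17}
$$
$$
I(x,y)\le-u+\tfrac12u^2-\tfrac13u^3+Cr(x)r(y). \tag{18}
$$
Note that $|u|\le3\sqrt{B(x)B(y)}$. If $B(x)B(y)\le1/36$, both bounds follow from Taylor's theorem, $B\le\ell$, and $B^2\le2r$.

Otherwise, $B(x)$ and $B(y)$ both exceed $1/36$. Then $r(x)$ and $r(y)$ are bounded away from zero, and $\ell\le Cr$ at both points. The inequality $1+x^2\le2(1+y^2)\{1+(x+y)^2\}$ gives $I\le2\ell(y)+\log2$, which implies (17). Also, $I\le\ell(x)+\ell(y)\le Cr(x)r(y)$, which implies (18).

Take expectations in (17) and in its version with $x$ and $y$ interchanged. Since $e_1=0$,
$$
L\ge L_1+L_2-C\varepsilon\min(L_1,L_2). \tag{19}
$$
Independence and $g^2=B-B^2$ give
$$
\begin{aligned}
\mathbb Eu&=-b_1b_2,\\
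\mathbb Eu^2&=4(b_1-q_1)(b_2-q_2)-4k_1k_2+q_1q_2,\\
\mathbb Eu^3&=8k_1k_2+O(|k_1|q_2+|k_2|q_1+q_1q_2).
\end{aligned}
$$
Therefore (18) yields $L\ge L_1+L_2-\bar I$, where
$$
\bar I=3b_1b_2-2(b_1q_2+b_2q_1)-\tfrac{14}3k_1k_2+C(r_1r_2+|k_1|r_2+|k_2|r_1). \tag{20}
$$
In particular, $|\bar I|\le CL_1L_2$.

### Step 4: reduction to small logarithmic moments

Suppose $L\ge L_0>0$ along a subsequence. Let $l\le l'$ be $L_1,L_2$ in increasing order. By (19), eventually $L\ge l'+l/2$, so $l\le2L/3$. The monotonicity properties in Step 1 give
$$
\frac{\Phi_0(l')}{\Phi_0(L)}\le e^{-p_0l/2}\le1-\tfrac12\min(1,l),\qquad
\frac{\Phi_0(l)}{\Phi_0(L)}\le\frac{3l}{2L}e^{-p_0L/3}=o\{\min(1,l)\}.
$$
By (15), this contradicts (14). Hence $L\to0$, and by (19) also $\Lambda:=L_1+L_2\to0$.

### Step 5: refitting the summands

Define
$$
M=L_1L_2\Lambda,\quad d_i=r_i-\tfrac32L_i^2,\quad D=L_2|d_1|+L_1|d_2|,\quad\Delta=3L_1L_2-\bar I.
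$$
Substituting $b_i=L_i-r_i$ in (20) gives
$$
\Delta=3(L_1r_2+L_2r_1)+2(b_1q_2+b_2q_1)+\tfrac{14}3k_1k_2+O(r_1r_2+|k_1|r_2+|k_2|r_1). \tag{21}
$$
Since $2|k_1k_2|\le b_1q_2+b_2q_1$, we have $|\Delta|\le C(L_1r_2+L_2r_1)\le C(D+M)$.

By (16),
$$
\Phi(\Lambda)-\Phi(L_1)-\Phi(L_2)=\int_0^{L_1}\!\!\int_0^{L_2}\Phi''(x+y)\,dy\,dx=3L_1L_2+3M+o(M).
$$
Also, $\Phi(L)\ge\Phi(\Lambda-\bar I)=\Phi(\Lambda)-(1+3\Lambda)\bar I+o(M)$. Together these give
$$
\Phi(L)-\Phi(L_1)-\Phi(L_2)\ge(1+3\Lambda)\Delta-6M+o(M). \tag{22}
$$

We next adjust the location and scale of each summand's fit. For $t<1$, the inequality $\log z\le z-1$ gives
$$
\mathbb E\ell\{\sqrt{1-t}\,(X_i-e_i)\}\le L_i+\mathbb E\frac{(1-t)(X_i-e_i)^2-X_i^2}{1+X_i^2}\le L_i-tb_i-(1-t)e_i^2. \tag{23}
$$
Put $K=\Lambda^{-1/4}$ and $t_i=-KL_{3-i}\operatorname{sign}(d_i)$. Since $K\Lambda\to0$, (19) shows that the right side of (23) at $t=t_i$ is eventually at most $L$.

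Let $\Psi=\Phi_0(L)/\Phi(L)$. Apply (15) with $s^2=1/(1-t_i)$. Monotonicity of $\Phi_0/\Phi$ and the bound $\Phi'\ge1$ near zero give
$$
\frac{N(X_i)}\Psi\le\frac{\Phi(L_i-t_ib_i)}{1-t_i}-e_i^2
=\Phi(L_i)+\frac{t_i\{\Phi(L_i)-b_i\Phi'(L_i)\}+O(t_i^2L_i^2)}{1-t_i}-e_i^2.
$$
By (16), $\Phi(L_i)-b_i\Phi'(L_i)=d_i\Phi'(L_i)+O(L_i^3)$. Both $t_iL_i^3$ and $t_i^2L_i^2$ are $o(M)$. Thus
$$
\frac{N(X_1)+N(X_2)}\Psi\le\Phi(L_1)+\Phi(L_2)-\tfrac12KD-e_2^2+o(M).
$$
Combining this with (14) and (22) gives
$$
(1+3\Lambda)\Delta+\tfrac12KD+e_2^2\le6M+o(M).
$$
Because $K\to\infty$ and $|\Delta|\le C(D+M)$, we conclude that
$$
D=o(M),\qquad e_2^2=O(M),\qquad\Delta\le6M+o(M). \tag{24}
$$

### Step 6: the limiting inequality

The first part of (24) says that $r_i/(L_i\Lambda)=\frac32L_i/\Lambda+o(1)$. Hence $b_i/L_i\to1$, $q_i=O(L_i\Lambda)$, and $k_i=O(L_i\sqrt\Lambda)$. Along a subsequence, let
$$
\frac{L_i}\Lambda\to w_i,\qquad\frac{q_i}{L_i\Lambda}\to Q_i,\qquad\frac{k_i}{L_i\sqrt\Lambda}\to\Gamma_i,\qquad w_1+w_2=1.
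$$
We have $q_i\le2r_i$. Cauchy–Schwarz gives $|k_i-b_ie_i|^2\le b_i(q_i-b_i^2)$, and $e_i^2=o(\Lambda)$. In the limit,
$$
w_i+\Gamma_i^2\le Q_i\le3w_i. \tag{25}
$$
The remainder in (21) is now $O(M\sqrt\Lambda)$. Dividing (21) by $M$ and using (24) gives $\frac92+2(Q_1+Q_2)+\frac{14}3\Gamma_1\Gamma_2\le6$, that is,
$$
2(Q_1+Q_2)+\tfrac{14}3\Gamma_1\Gamma_2\le\tfrac32. \tag{26}
$$

Suppose $w_2\le1/3$. By (25), the left side of (26) is at least
$$
2+2\Gamma_1^2+2\Gamma_2^2-\tfrac{14}3|\Gamma_1\Gamma_2|\ge2-\tfrac{13}{18}\Gamma_2^2\ge2-\tfrac{13}9w_2\ge\tfrac{41}{27}>\tfrac32.
$$
The same argument applies to $w_1$. Therefore both weights exceed $1/3$.

This rules out hypothesis (b). Under (b), inequalities (14) and (15) give
$$
\Psi\Phi(L_1)\ge N(X_1)\ge\tfrac23N(X_1+X_2)=\tfrac23\Psi\Phi(L).
$$
By (16) and (19), this implies $w_1\ge2/3$.

### Step 7: use of the shape condition

It remains to rule out (a). Fix either summand and drop its subscript. Since $w>1/3$, we have $b\to0$, $q=O(b^2)$, and $e=o(\sqrt b)$.

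The median in Definition 1 satisfies $B(m)\le2b$, so $m=O(\sqrt b)$. Let $E=\{|X-m|\le b^{1/4}\}$. Outside $E$ we have $B(X)\ge\sqrt b/C$. Hence, for $j=0,1,2,3$,
$$
\mathbb E\{B(X)^{j/2}\mathbf 1_{E^c}\}\le Cq\,b^{-1+j/4}=o(b^{j/2}).
$$
On $E$, the functions $g$, $B$, $gB$, and $B^2$ equal $X$, $X^2$, $X^3$, and $X^4$, respectively, up to factors $1+O(\sqrt b)$. It follows that
$$
\begin{aligned}
\mathbb E(X\mid E)&=o(\sqrt b),&\mathbb E(X^2\mid E)&=b\{1+o(1)\},\\
\mathbb E(X^3\mid E)&=k+o(b^{3/2}),&\mathbb E(X^4\mid E)&\le q\{1+o(1)\}.
\end{aligned}
$$
The conditional skewness converges to $\Gamma/\sqrt w$. The upper limit of the conditional kurtosis is at most $Q/w\le3$. The second alternative in (5) must therefore hold eventually, which gives $14\Gamma_i^2\le12Q_i-(9+\omega)w_i$ for both summands. Consequently,
$$
\tfrac{14}3|\Gamma_1\Gamma_2|\le\tfrac73(\Gamma_1^2+\Gamma_2^2)\le2(Q_1+Q_2)-\tfrac32-\tfrac\omega6.
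$$
This contradicts (26) and proves Lemma 3.

### Step 8: any number of summands

Let $\nu_*(\omega)$ be the threshold in Lemma 3, and use induction on $k$. If the full sum has a Gaussian optimal fit, its entropy power is $\sum_i\operatorname{var}(X_i)<\infty$. Both assertions then follow from the definition of detectability.

Otherwise, the case $k=2$ is Lemma 3(a). For $k\ge3$, label the summands so that $N(X_k)$ is smallest. The induction hypothesis gives
$$
N(X_1+\cdots+X_{k-1})\ge\sum_{i<k}N(X_i)\ge2N(X_k).
$$
Lemma 3(b), which requires no shape condition on the partial sum, gives (6) with strict inequality. $\square$

## Appendix D. Proof of Corollary 1

A skew-$t$ density is at most twice a Student density, so the sources are regular.

Unimodality is known (see Azzalini and Regoli, 2012), and we recall the argument. A skew-$t$ density is a marginal of a bivariate Student density $f$ restricted to a half-plane, and $f^{-1/(\nu+2)}$ is convex. By Borell (1975), the marginal raised to the power $-1/(\nu+1)$ is then convex, which implies unimodality.

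It remains to prove leptokurtosis. For $\nu\le4$, the fourth moment is infinite. For $\nu>4$, use (7) and put $s_j=\mathbb ES^j$, $t=2\delta^2/\pi$, and $c=s_3-s_1s_2$. The first four moments of $U$ are $\delta\sqrt{2/\pi}$, $1$, $\delta\sqrt{2/\pi}(3-\delta^2)$, and $3$. The fourth cumulant of $SU$ is therefore
$$
3\operatorname{var}(S^2)-12ts_1c+t^2s_1(2\pi s_3-6s_1^3). \tag{27}
$$
The identity $s_{j+2}=s_j\nu/(\nu-j-2)$ gives $c=s_1s_2/(\nu-3)$ and $\operatorname{var}(S^2)=2s_2^2/(\nu-4)>2s_1c$. Also, $2\pi s_3-6s_1^3\ge6c$. Hence (27) exceeds $6s_1c(1-t)^2\ge0$. Theorems 1 and 3 now apply. $\square$

## Appendix E. Proof of Theorem 4

### E.1 A low floor

Let $\epsilon$ be a random sign. For fixed $p\ge2$, its cost under location $\xi$ and scale $s$ is
$$
c_p+\tfrac p4\log\{(s^2+\xi^2-1)^2+4s^2\}-(p-1)\log s.
$$
For $s\le1$, the minimum over $\xi$ is nonincreasing in $s$. For $s\ge1$, it is attained at $\xi=0$. The overall minimum is thus attained at $s^2=p-1$ and equals
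$$
F(p)=c_p+\tfrac p2\log p-\tfrac{p-1}2\log(p-1).
$$
By (8),
$$
2F'(p)=-\int_0^\infty e^{-pt}\Big\{\frac{2e^t}{1+e^{-t}}-\frac{e^t-1}t\Big\}dt.
$$
The expression in braces is positive, so $F$ is decreasing and convex. Put $c=-F'(5)>0$. Then $F(p)+pc\ge F(5)+5c$ for all $p\ge2$.

Let $V$ be uniform on $[0,1]$ and independent of $\epsilon$, and fix a small $t>0$. Let $Z^{(j)}$ have the law of $\epsilon+t(V-\frac12)$ with probability $1-1/j$, and that of $\epsilon e^{cj}(1+V)$ with probability $1/j$. This source is bounded and symmetric and has a density. Its kurtosis tends to infinity with $j$.

Any fixed fit with finite $p$ has bounded cost. By Lemma 2, the optimal fits therefore have subsequential limits. If the limiting exponent is $p$, then (12) shows that the rare component contributes at least $pc+o(1)$, which also excludes $p=\infty$. The central component contributes at least $F(p)+o(1)$, by conditioning on $V$. Hence
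$$
\liminf_jH(Z^{(j)})\ge F(5)+5c,\qquad F(5)=\log\tfrac43+\tfrac52\log5-2\log4>1.538.
$$

Now rotate two independent copies by $45^\circ$. Fit each coordinate with $\xi=0$, $s^2=1/2$, and $p=5/2$, which is admissible. Rare observations contribute $2pc+o(1)=5c+o(1)$. As $t\to0$, the central part has mass $1/2$ at zero and mass $1/2$ on $\{\pm\sqrt2\}$. Since $e^{c_{5/2}}=2.39628\ldots$, its cost tends to
$$
c_{5/2}-\tfrac12\log2+\tfrac58\log5<1.534.
$$
Taking $t$ small and then $j$ large proves (i).

### E.2 Skewness beyond the shape boundary

Let $X$ be bounded, atomless, and standardized, with moments $m_j$ and $m_4=3$. With $\eta=1/\nu$, uniformly on bounded sets,
$$
\rho_{(0,1,\nu)}(x)=\tfrac12\log(2\pi)+\tfrac12x^2+\tfrac\eta4(1+2x^2-x^4)+\eta^2\big(\tfrac16x^6-\tfrac14x^4\big)+O(\eta^3).
$$
By Lemma 2, the best location and scale for given $\nu$ tend to $(0,1)$. In the coordinates $(\xi,\sigma^{-2})$, the Gaussian cost has Hessian $\operatorname{diag}(1,\frac12)$, and the coefficient of $\eta$ has gradient $(m_3,-1)$. The implicit function theorem gives
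$$
\min_{\xi,\sigma}\mathbb E\rho_\theta(X)=h_G+\eta^2\Big(\frac{m_6}6-\frac74-\frac{m_3^2}2\Big)+O(\eta^3). \tag{28}
$$

Because $\gamma^2>27/14$, we can choose $m_6$ with
$$
\tfrac{21}2+3\gamma^2<m_6<10\gamma^2-3. \tag{29}
$$
Consider the moments $(m_0,\ldots,m_6)=(1,0,1,\gamma,3,4\gamma,m_6)$. For the associated Hankel form, the polynomials $1$, $x$, $x^2-\gamma x-1$, and $x^3-3x-\gamma$ are orthogonal. Their squared norms are $1$, $1$, $2-\gamma^2$, and $m_6-9-\gamma^2$, so the form is positive definite.

It remains positive definite after a sufficiently narrow centered uniform law is formally deconvolved from the moments. By Gaussian quadrature, the deconvolved moments belong to a finitely supported law. Convolving back gives a bounded source $Z$ with a density and the stated moments.

By (28) and (29), $H(Z)=h_G$ for every sufficiently large floor. If $Z'$ is an independent copy, then $(Z-Z')/\sqrt2$ has third moment $0$, fourth moment $3$, and sixth moment $(m_6+45-10\gamma^2)/4$. Its coefficient in (28) is $(m_6+3-10\gamma^2)/24<0$. Consequently,
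$$
H\Big(\frac{Z-Z'}{\sqrt2}\Big)+H\Big(\frac{Z+Z'}{\sqrt2}\Big)<2h_G=2H(Z).
$$

Finally, mix the law of $Z$ with weight $t$ of the uniform law on $[-4,4]$. The derivative of the kurtosis at $t=0$ is $256/5-29>0$, so the source becomes leptokurtic. For a fixed floor, the three Student entropies are continuous at $t=0$, by Lemma 2 and boundedness. The strict inequality between the rotated and separating criteria persists for small $t$, proving (ii).

### E.3 A bivariate subvector

Let $U$ be as in (7) with $\delta\ne0$. Its fourth cumulant is (27) with $S=1$, which is positive. Thus $U$ is detectable.

Let $G,G'$ be standard normal, and let $S_j,S_j'$ be copies of $S$ with $j$ degrees of freedom, all mutually independent and independent of $U$. Take the scalar subvector $S_j'G'$ and the bivariate skew-$t$ subvector $(S_jU,S_jG)$.

One CT fit assigns $S_jU$ to the scalar slot, using an optimal fit of $U$. It fits the other two coordinates with a standard bivariate Gaussian. Its cost tends to $H(U)+2h_G$ as $j\to\infty$.

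Now consider fits with the true latent subspaces. By conditioning on $S_j'$, the scalar slot costs at least $h_G+\mathbb E\log S_j'=h_G+o(1)$. A bivariate Student density factors, in either order, into a Student marginal with $\nu$ degrees of freedom and a Student conditional with $\nu+1$. Condition also on $S_j$ in the second factor. The bivariate cost $C_j$ then satisfies
$$
\begin{aligned}
C_j&\ge\mathbb E\rho_{\theta_j}(S_jU)+h_G+\mathbb E\log S_j,\\
C_j&\ge\mathbb E\rho_{\theta_j'}(S_jG)+H(U)+\mathbb E\log S_j,
\end{aligned}
$$
where the marginal fits $\theta_j$ and $\theta_j'$ have the same degrees of freedom.

Along any sequence of bounded cost, Lemma 2 gives subsequential limits $\theta$ and $\theta'$. If their common $\nu$ is infinite, detectability gives $\mathbb E\rho_\theta(U)>H(U)$. If it is finite, the Kullback–Leibler inequality gives $\mathbb E\rho_{\theta'}(G)>h_G$. In both cases $\liminf C_j>H(U)+h_G$. For large $j$, the first fit is therefore strictly better than every fit with the true latent subspaces. $\square$
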